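# Optimal Tensor Beliefs for Ising Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor belief propagation approximates a potential by sampling rank-1 tensors from a decomposition of it. We ask how many samples the best decomposition needs, and whether it helps to give up non-negativity. For Ising potentials of bounded operator norm, at any temperature, we determine the logarithm of this number up to a constant factor independent of the dimension. A decomposition attaining the bound is found by convex programming. If negative or complex values allow a cost of $V$, then non-negative values allow $V^{O(\ln\ln V)}$, and for complex values this is tight. Finally, we give potentials for which constantly many samples suffice, although the max-norm ratio used in the existing analysis is $\exp(\Omega(n^{1/4}))$ for every decomposition.

## 1. Introduction

Fully factorised functions are convenient building blocks for approximate inference, since they can be multiplied and marginalised in linear time. *Tensor belief propagation* (TBP), due to Wrigley et al. (2017), writes each potential as a mixture of such rank-1 tensors and keeps the mixtures short by sampling. Its authors bound the sample size by a ratio $M/B$ between the values of the sampled tensors and those of their target. They also optimise the weights of a given decomposition, and remark that negative values could be allowed.

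A potential has many decompositions, and their sampling costs can differ exponentially. When TBP does badly, it is therefore unclear whether the decomposition or the potential is at fault. We study the cost of the *best* decomposition of an Ising potential, and obtain three results.

- The cost is characterised by an explicit parameter of the coupling matrix, which charges negative modes linearly and positive modes logarithmically (Theorem 1). The lower bound also covers biased, correlated and deterministic choices of terms.
- Cancellation between terms helps very little. It can reduce the exponent only by a factor logarithmic in that exponent, and this factor is attained (Theorem 2).
- No choice of decomposition makes the ratio $M/B$ a reliable measure of the cost (Theorem 3).

## 2. Related Work

Our sampler combines conditioning on a cutset (Pearl, 1988) with the Gaussian integral trick (Hubbard, 1959), in the form with a free diagonal used by Zhang et al. (2012). These ingredients are classical. What is new is that, suitably tuned, they are within a fixed power of every other decomposition.

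The closest upper bound is that of Eldan (2020), who decomposes a measure into weakly correlated parts at an entropy cost given by a log-determinant. Eldan & Gross (2018) and Austin (2020) obtain parts that are close to products in transportation distance. These results concern one fixed distribution. TBP needs exact products that remain accurate after multiplication by incoming messages.

Known lower bounds on product mixtures use mutual information across a cut (Wyner, 1975; Biroli et al., 2026) or dual total correlation (Austin, 2020). Cuts cannot give our bound. In the antiferromagnetic Curie–Weiss model every cut has mutual information at most $\ln(n+1)$, under any external field, whereas we show that the exponent is $\Theta(n)$. Koehler et al. (2022) can sample from this model in polynomial time, so the obstruction lies in the representation.

Several proof ideas are borrowed. The iteration in Algorithm 1 is the reweighting heuristic of Fazel et al. (2003). Inequality (4) is an optimality condition of the Kiefer & Wolfowitz (1960) type. Lemma 1 develops the cut-and-paste property of Bar-Yossef et al. (2004). Random walks on multilinear extensions appear in Raz & Tal (2019) and Wu (2022). The example in Theorem 2 adapts the logarithmic gaps of semidefinite relaxations (Nemirovski et al., 1999; Alon et al., 2006). Theorem 3 applies the second-level Fourier method of Raz and Tal to the Forrelation function of Aaronson (2010).

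## 3. Preliminaries

An *Ising potential* on $\{\pm1\}^n$ is
$$\phi(x)=\exp(q(x)+b\cdot x),\qquad q(x)=\tfrac12x^\top Jx,$$
where $J$ is symmetric with zero diagonal. Throughout, $W\ge1$ is an upper bound on the operator norm $\|J\|$, and $c,C>0$ are universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\langle A,Y\rangle=\operatorname{tr}AY$. The set of positive semidefinite matrices with unit diagonal, of the size required by context, is $\mathcal E$.

A *rank-1 tensor* is a product of univariate functions. A *tensor belief* for $\phi$ is a random non-negative rank-1 tensor $\psi$ with $\mathbb E\psi=\phi$. This covers all decompositions and all reweightings of them. The *cost* of a belief is $\max_x\mathbb E|\psi(x)|^2/\phi(x)^2$. We study three quantities:

- $V(J)$ is the infimum of the cost over tensor beliefs.
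- $V_{\mathbb C}(J)$ is the same infimum when complex values, and in particular negative values, are allowed.
- $K_\epsilon(J)$ is the least $K$ for which some random sum $\tilde\phi$ of $K$ non-negative rank-1 tensors, with any joint distribution, satisfies
$$\mathbb E\big(\tilde\phi(x)/\phi(x)-1\big)^2\le\epsilon^2\quad\text{for all }x.\tag{1}$$

By Minkowski's inequality, (1) is equivalent to $\sum_x\tilde\phi(x)f(x)$ having relative root-mean-square error at most $\epsilon$ for every non-negative incoming message $f\neq0$. None of the three quantities depends on $b$, so we set $b=0$.

Let $\omega(t)=-t$ for $t<0$ and $\omega(t)=\ln(1+t)$ for $t\ge0$. With $\lambda_j(\cdot)$ denoting eigenvalues and $J_{S^c}$ the principal submatrix outside $S$, our parameter is
$$\kappa(J)=\min_{S\subseteq[n]}\big(|S|+\kappa_0(J_{S^c})\big),\qquad \kappa_0(J)=\max_{Y\in\mathcal E}\sum_j\omega\big(\lambda_j(Y^{1/2}JY^{1/2})\big).$$
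For $A\succeq0$ we also put $\operatorname{cap}(A)=\max_{Y\in\mathcal E}\ln\det(I+A^{1/2}YA^{1/2})$.

We use two standard estimates. Let $Z$ have independent mean-zero coordinates, each lying in an interval of length 2. Hoeffding's lemma gives $\mathbb Ee^{\theta\cdot Z}\le e^{|\theta|^2/2}$. If $H$ is symmetric, $\|H\|\le\frac12$, and $H$ is positive semidefinite or has zero diagonal, then
$$\mathbb Ee^{Z^\top HZ/2}\le\det(I-H)^{-1/2}\le e^{(\operatorname{tr}H+\|H\|_F^2)/2}.\tag{2}$$
In the first case this follows by linearising with a Gaussian. In the second, replace the coordinates by Gaussians one at a time. The other estimate is the Donsker–Varadhan inequality
$$\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^f.\tag{3}$$

## 4. Optimal Tensor Beliefs

Algorithm 1 chooses a cutset and a Gaussian proposal in lines 1–5. Each execution of line 6 then draws one rank-1 tensor. We treat the convex programs as solved exactly.

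> **Algorithm 1** Tensor belief for an Ising potential
>
> 1. Set $D=WI$.
> 2. Set $y_i=1/(1+D_i)$. Replace $D=\operatorname{diag}(D_i)$ by a diagonal matrix minimising $\sum_iy_iD_i$ subject to $J+D\succeq0$.
> 3. Unless $\frac12\le y_i(1+D_i)\le2$ for all $i$, go to line 2.
> 4. Set $S=\{i:D_i>1\}$ and $A=(J+D)_{S^c}$.
> 5. Find $Y_*\in\mathcal E$ attaining $\operatorname{cap}(A)$, and set $\Sigma=I+A^{1/2}Y_*A^{1/2}$.
> 6. Draw $s$ uniformly from $\{\pm1\}^S$ and $g\sim\mathcal N(0,\Sigma)$. Return
> $$\psi(x)=2^{|S|}\,\mathbf 1[x_S=s]\;\phi(x)\,\frac{\mathcal N(g;A^{1/2}x_{S^c},I)}{\mathcal N(g;0,\Sigma)}.$$

### 4.1. Choosing the Diagonal

Call a diagonal matrix $D$ *balanced* if $J+D\succeq0$ and there is a $Y\succeq0$ with
$$(J+D)Y=0,\qquad \tfrac12\le(1+D_i)Y_{ii}\le2\quad\text{for all }i.$$
Note that $J+D\succeq0$ forces $D_i\ge0$.

**Proposition 1.** Line 2 is executed at most $6n\ln(1+W)+1$ times, and the final $D$ is balanced.

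*Proof.* The dual of line 2 maximises $-\langle J,Y\rangle$ over $Y\succeq0$ with $Y_{ii}=y_i$. Both programs are strictly feasible, so optimal solutions exist and satisfy $(J+D)Y=0$. Hence the final $D$ is balanced.

Let $\theta_i=y_i(1+D_i)$ for the new $D$. The old $D$ is feasible, so $\sum_i\theta_i\le n$. The non-negative quantity $\sum_i\ln(1+D_i)$ therefore falls by $-\sum_i\ln\theta_i\ge\sum_i(\theta_i-1-\ln\theta_i)$. This exceeds $\frac16$ if some $\theta_i\notin[\frac12,2]$. □

### 4.2. Sampling

Let $\gamma_j$ be the eigenvalues of $\Sigma-I$, and put
$$G=\Sigma^{-1/2}A^{1/2},\qquad k_*=\sum_j\frac{\gamma_j}{1+\gamma_j}\le\operatorname{cap}(A).$$
Then $GY_*G^\top=I-\Sigma^{-1}$ has trace $k_*$. Differentiating the log-determinant at its maximiser gives $\langle G^\top G,Y\rangle\le k_*$ for all $Y\in\mathcal E$. Raising the diagonal of $Y$ can only increase the left side. So every random vector $e$ satisfies
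$$\mathbb E|Ge|^2\le k_*\max_i\mathbb Ee_i^2.\tag{4}$$

**Proposition 2.** For any $S$ and any $A\succeq0$ agreeing with $J_{S^c}$ off the diagonal, lines 5–6 give a tensor belief of cost at most $2^{|S|}e^{3\operatorname{cap}(A)/2}$.

*Proof.* On $\{x_S=s\}$ the pairwise terms of $\ln\psi$ cancel, so $\psi$ has rank 1. Clearly $\mathbb E\psi=\phi$. With $a=A^{1/2}x_{S^c}$, a Gaussian integral gives
$$\frac{\mathbb E\psi(x)^2}{\phi(x)^2}=2^{|S|}\frac{\det\Sigma}{\sqrt{\det(2\Sigma-I)}}\,e^{a^\top(2\Sigma-I)^{-1}a}\le2^{|S|}\sqrt{\det\Sigma}\;e^{|Gx_{S^c}|^2}.$$
By (4), $|Gx_{S^c}|^2\le k_*\le\operatorname{cap}(A)=\ln\det\Sigma$. □

### 4.3. Theoretical Analysis

All our lower bounds in terms of $\kappa$ come from one statement about biased sampling. For $L\ge1$ and $0\le\Delta\le L$, an *$(L,\Delta)$-sampler* is a random non-negative rank-1 tensor $\psi$ whose ratio $r=\psi/\phi$ satisfies
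$$1\le\mathbb Er(x)\le e^\Delta,\qquad\mathbb Er(x)^2\le e^L\qquad\text{for all }x.$$

**Proposition 3.** Let $D$ be balanced, define $S$ and $A$ as in line 4, and put $\hat\kappa=|S|+\operatorname{tr}A+\operatorname{cap}(A)$. If an $(L,\Delta)$-sampler exists, then
$$\kappa(J)\le\hat\kappa\le C\big(W^3L+\Delta\ln(2+\Delta)\big).$$

We prove this in Section 4.4.

**Theorem 1.** For every $J$ with $\|J\|\le W$ and every $0<\epsilon\le\frac12$,
$$\frac{c\,\kappa(J)}{W^3}\le\ln V(J)\le3\kappa(J),\qquad \frac{c\,\kappa(J)}{W^3}\le\ln\big(2K_\epsilon(J)\big)\le3\kappa(J)+\ln\frac4{\epsilon^2}.$$
Every balanced $D$ satisfies $\hat\kappa\le CW^3\ln V(J)$. In particular, Algorithm 1 has cost at most $V(J)^{CW^3}$.

*Proof.* Let $S$ attain $\kappa(J)$. Let $D'$ be a diagonal matrix of least trace with $A'=J_{S^c}+D'\succeq0$. By duality and $\omega(t)\ge-t$,
$$\operatorname{tr}D'=\max_{Y\in\mathcal E}-\langle J_{S^c},Y\rangle\le\kappa_0(J_{S^c}).$$
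For $Y\in\mathcal E$, let $N_+$ be the positive part of $Y^{1/2}J_{S^c}Y^{1/2}$. Monotonicity and concavity of the log-determinant give
$$\ln\det(I+Y^{1/2}A'Y^{1/2})\le\ln\det(I+N_+)+\operatorname{tr}D'\le2\kappa_0(J_{S^c}).$$
Proposition 2 now gives a belief of cost at most $e^{3\kappa}$. The average of $\lceil e^{3\kappa}/\epsilon^2\rceil$ independent draws satisfies (1).

Conversely, suppose that $\tilde\phi=\psi_1+\dots+\psi_K$ satisfies (1). Let $\psi=2K\psi_U$ with $U$ uniform on $[K]$. Then $1\le\mathbb Er\le3$, and non-negativity gives $\mathbb Er^2\le4K\,\mathbb E\tilde\phi^2/\phi^2\le9K$. Proposition 3 yields $\kappa\le CW^3\ln(2K)$.

Finally, take a belief of cost $v$ and a balanced $D$. The direct sum of $k$ copies of $J$ has norm at most $W$. The direct sum of $k$ copies of $D$ is balanced for it, with parameter at least $k\hat\kappa$. A product of $k$ independent beliefs is a $(k\ln v+1,0)$-sampler. Hence $k\hat\kappa\le CW^3(k\ln v+1)$. Let $k\to\infty$ and take the infimum over beliefs. The claim about Algorithm 1 follows from Propositions 1 and 2. □

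Thus, for bounded $W$, polynomially many terms suffice exactly when $\kappa(J)=O(\ln n)$.

### 4.4. The Lower Bound

Fix an $(L,\Delta)$-sampler. By Carathéodory's theorem, applied to the vector $(\psi(x),\psi(x)^2)_x$, we may assume that it takes finitely many values. Adding a small constant to each univariate factor, and increasing $L$ and $\Delta$ by 1, we may also assume that $\psi=e^\ell$ for a random affine function $\ell$.

Lemma 1 shows that different cells must share terms. Lemmas 2 and 3 use this to control $\|J\|_F$ and $\operatorname{cap}(A)$. Lemmas 4 and 5 control $D$, by showing that a large diagonal would force the bias to grow along a random walk.

**Lemma 1.** Let $X,X'$ be independent draws from any distribution on the cube. Let $d=(X-X')/2$ have support $T$, and let $q_T$ be the minimum of $q(u)$ over $u\in[-1,1]^n$ supported in $T$. Then
$$\mathbb Ee^{q_T-q(d)}\ge e^{-2L}.$$

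*Proof.* The function $\Phi(z)=\ln\mathbb Ee^{\ell(z)}$ is convex, and $\Phi\le q+\Delta$ at the vertices. Since $q$ is affine in each coordinate, independent rounding extends this inequality to $[-1,1]^n$.

Fix $x,x'$, let $z=(x+x')/2$, and let $u$ attain $q_T$. Both $z\pm u$ lie in $[-1,1]^n$, so
$$\Phi(z)\le\tfrac12\big(\Phi(z+u)+\Phi(z-u)\big)\le q(z)+q_T+\Delta.$$
Consequently
$$\mathbb E_\psi\sqrt{r(x)r(x')}=e^{\Phi(z)-q(z)-q(d)}\le e^{q_T-q(d)+\Delta}.$$
Hölder's inequality gives $1\le\mathbb Er\le(\mathbb E\sqrt r)^{2/3}(\mathbb Er^2)^{1/3}$, so $\mathbb E_\psi\sqrt{r(x)}\ge e^{-L/2}$. The average of the left side above over $X,X'$ is therefore $\mathbb E_\psi\big(\mathbb E_X\sqrt{r(X)}\big)^2\ge e^{-L}$. Now use $\Delta\le L$. □

**Lemma 2.** $\|J\|_F^2\le CW^2L$.

*Proof.* Write $F=\|J\|_F^2$ and $\rho_i=\sum_jJ_{ij}^2\le W^2$. Apply Lemma 1 to the uniform distribution, so that $T$ is a uniformly random subset.

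Let $u=\operatorname{sign}(g)$ on $T$ and $u=0$ elsewhere, where $g\sim\mathcal N(0,I-J/W)$. For distinct $i,j\in T$ we have $\mathbb Eu_iu_j=\frac2\pi\arcsin(-J_{ij}/W)$. Hence
$$q_T\le\mathbb E_gq(u)\le-\frac{F_T}{\pi W},\qquad F_T=\sum_{i,j\in T}J_{ij}^2.$$
We have $\mathbb EF_T=F/4$, and changing the membership of $i$ changes $F_T$ by at most $2\rho_i$. The bounded differences inequality gives $\mathbb Ee^{-sF_T}\le e^{-sF/4+s^2W^2F/2}$.

Take $\lambda=1/(30W)$. By (2), $\mathbb Ee^{-2\lambda q(d)}\le e^{2\lambda^2F}$. Since $q_T-q(d)\le0$, Lemma 1 and Cauchy–Schwarz give
$$e^{-4L}\le\big(\mathbb Ee^{\lambda(q_T-q(d))}\big)^2\le\mathbb Ee^{2\lambda q_T}\,\mathbb Ee^{-2\lambda q(d)}\le\exp\Big(-\frac{\lambda F}{2\pi W}+3\lambda^2F\Big)\le e^{-cF/W^2}.\qquad□$$

Now fix a balanced $D$ and its matrix $Y$. Put
$$\sigma=\sum_i\frac{D_i}{1+D_i},\qquad\Lambda=8(2L+\sigma+1).$$
The definitions give
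$$|S|+\operatorname{tr}A=\sum_i\min(D_i,1)\le2\sigma,\qquad\langle D,Y\rangle\ge\sigma/2.\tag{5}$$

**Lemma 3.** $k_*\le4\Lambda$ and $\operatorname{cap}(A)\le16\Lambda$.

*Proof.* Fix the coordinates in $S$. Choose a maximal set $\mathcal X\subseteq\{\pm1\}^{S^c}$ whose pairwise $A$-distances exceed $\sqrt\Lambda$, and apply Lemma 1 to the uniform distribution on $\mathcal X$. Here $q_T\le0$ and $q(d)\ge\frac18\|X-X'\|_A^2-\sigma$. Therefore
$$|\mathcal X|^{-1}+e^{-\Lambda/8}\ge e^{-2L-\sigma}=e^{1-\Lambda/8},$$
so $\ln|\mathcal X|\le\Lambda/8$. By maximality, every vertex is within $A$-distance $\sqrt\Lambda$ of $\mathcal X$.

Let $\xi\sim\mathcal N(0,Y_*)$. Then $G\xi$ has covariance at most $I$ and $\mathbb E|G\xi|^2=k_*$. Also $|Gx|\le\|x\|_A$ for all $x$, and $|Gx|^2\le k_*$ at vertices. Replacing $\operatorname{sign}\xi$ by a nearest point of $\mathcal X$ gives
$$\sqrt{2/\pi}\,k_*=\mathbb E[G\xi\cdot G\operatorname{sign}\xi]\le\mathbb E\max_{x\in\mathcal X}G\xi\cdot Gx+\sqrt{k_*\Lambda}\le\sqrt{2k_*\ln|\mathcal X|}+\sqrt{k_*\Lambda}.$$
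The right side is at most $\frac32\sqrt{k_*\Lambda}$, so $k_*\le4\Lambda$.

Let the rows of $O$ be orthonormal eigenvectors of $\Sigma$ for those $\gamma_j$ exceeding 1, and put $R=OA^{1/2}$. All minors of $Y_*$ have absolute value at most 1. The Cauchy–Binet formula and the volume formula for zonotopes (Shephard, 1974) give
$$\prod_{\gamma_j>1}\sqrt{\gamma_j}=\sqrt{\det(RY_*R^\top)}\le\sum_{R'}|\det R'|=\operatorname{vol}\big(R[-\tfrac12,\tfrac12]^{S^c}\big),$$
where $R'$ runs over the maximal square submatrices of $R$.

By independent rounding, every point of $[-1,1]^{S^c}$ is within $A$-distance $\sqrt{\operatorname{tr}A}\le\sqrt\Lambda$ of a vertex. The zonotope above is thus covered by $|\mathcal X|$ Euclidean balls of radius $\sqrt\Lambda$. Each has volume at most $e^{\pi\Lambda}$, because $\int e^{-\pi|z|^2}dz=1$. Hence $\sum_{\gamma_j>1}\ln\gamma_j\le8\Lambda$. The result follows from $\ln(1+\gamma)\le2\gamma/(1+\gamma)+\max(\ln\gamma,0)$. □

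For $m\in[-\frac12,\frac12]^n$, let $\nu_m$ be the product distribution on the cube with mean $m$. Define the smoothed bias
$$\Psi(m)=\ln\mathbb E_\psi\mathbb E_{X\sim\nu_m}r(X)\in[0,\Delta].$$

**Lemma 4.** For each such $m$ there are $\alpha_i\ge0$ with $\sum_i\alpha_i\le CW^3L$ such that, for all $\xi\in\mathbb R^n$,
$$\xi^\top\nabla^2\Psi(m)\,\xi\ge\tfrac12\xi^\top D\xi-2\xi^\top(J+D)\xi-\sum_i(1+D_i)\alpha_i\xi_i^2.$$

*Proof.* First fix $\psi$. Put $\Psi_\psi(m)=\ln\mathbb E_{\nu_m}r$, and let $X$ have the distribution $\mu\propto\nu_mr$. This has the form $\mu(x)\propto e^{h\cdot x-q(x)}$. Define
$$a_i=\mathbb E[X_i\mid X_{-i}]=\tanh\big(h_i-(JX)_i\big),\qquad v_i=1-a_i^2,\qquad\delta_i=\mathbb E(a_i-m_i)^2.$$
Let $w_i=\xi_i/(1-m_i^2)$. The probability $\nu_m(x)$ is affine in each $m_i$, with logarithmic derivative $(x_i-m_i)/(1-m_i^2)$. Since $\mathbb E(X_i-m_i)^2=\mathbb Ev_i+\delta_i$, differentiating twice gives
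$$\xi^\top\nabla^2\Psi_\psi\,\xi=\operatorname{Var}(w\cdot X)-\sum_iw_i^2(\mathbb Ev_i+\delta_i).\tag{6}$$

We bound the variance from below as in the Cramér–Rao inequality. Write $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$, so that $\mathbb E[(X_i-a_i)f]=\mathbb E[v_i\partial_if]$. The variable $U=\sum_iw_i(X_i-a_i)$ has mean zero, and
$$\mathbb E[U\,(w\cdot X)]=\sum_iw_i^2\mathbb Ev_i,\qquad\mathbb EU^2=\sum_iw_i^2\mathbb Ev_i-\sum_{i\ne j}w_iw_j\mathbb E[v_i\partial_ia_j].$$
Taylor's theorem and $|\tanh''|\le1$ give $|\partial_ia_j+J_{ij}v_j|\le J_{ij}^2$. Also $\sum_{i,j}|w_iw_j|J_{ij}^2\le\sum_iw_i^2\rho_i$. Substitute these into $\operatorname{Var}(w\cdot X)\ge2\mathbb E[U\,(w\cdot X)]-\mathbb EU^2$ and use (6). With $\eta_i=w_iv_i-\xi_i$, we obtain
$$\xi^\top\nabla^2\Psi_\psi\,\xi\ge-\mathbb E(\xi+\eta)^\top J(\xi+\eta)-\sum_iw_i^2(\rho_i+\delta_i).$$
Here $w_i^2\le2\xi_i^2$. Also $\eta_i=w_i(m_i^2-a_i^2)$, so $\mathbb E\eta_i^2\le4\xi_i^2\delta_i$. Writing $J=(J+D)-D$ gives
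$$(\xi+\eta)^\top J(\xi+\eta)\le2\xi^\top(J+D)\xi-\tfrac12\xi^\top D\xi+\sum_i(2W+3D_i)\eta_i^2.$$
Thus $\Psi_\psi$ satisfies the claimed Hessian inequality with $\alpha_i=12W\delta_i+2\rho_i$.

Next we bound $\sum_i\delta_i$. Since $\tanh$ is 1-Lipschitz,
$$\sum_i\delta_i=|\mathbb EX-m|^2+\sum_i\operatorname{Var}a_i\le|\mathbb EX-m|^2+\mathbb E|J(X-m)|^2.$$
By (3) and Hoeffding's lemma, the first term is at most $2\,\mathrm{KL}(\mu\|\nu_m)$. By (3) and (2) with $H=J^2/(2W^2)$, the second is at most $4W^2\,\mathrm{KL}(\mu\|\nu_m)+2\|J\|_F^2$.

Finally, let $\mathbb E'$ average over $\psi$ after reweighting its law by $e^{\Psi_\psi(m)-\Psi(m)}$. Then
$$\nabla^2\Psi=\mathbb E'\nabla^2\Psi_\psi+\operatorname{Cov}'(\nabla\Psi_\psi)\succeq\mathbb E'\nabla^2\Psi_\psi.$$
The resulting joint law of $(\psi,X)$ has density $r(X)e^{-\Psi}$ with respect to the product of the original law of $\psi$ and $\nu_m$. The chain rule and Jensen's inequality give
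$$\mathbb E'\,\mathrm{KL}(\mu\|\nu_m)\le\ln\big(e^{-2\Psi}\,\mathbb E_\psi\mathbb E_{\nu_m}r^2\big)\le L.$$
Average the $\alpha_i$ under $\mathbb E'$ and apply Lemma 2. □

By Lemma 4, if $\sigma$ is large then $\Psi$ increases on average along a Brownian motion with covariance $Y$. That motion may leave $[-\frac12,\frac12]^n$ in time of order $1/\ln n$. To avoid a dependence on $n$, we freeze coordinates that grow large and add a small correction.

**Lemma 5.** $\sigma\le C(W^3L+\Delta\ln\Lambda)$.

*Proof.* Let $P=Y_*G^\top G$. For every $e\in\mathbb R^{S^c}$,
$$\|Pe\|_\infty\le|Ge|,\qquad\|e-Pe\|_A\le|Ge|.\tag{7}$$
The first bound follows from $(Y_*v)_i^2\le v^\top Y_*v$ and $GY_*G^\top\preceq I$. The second follows from $A^{1/2}(I-P)=\Sigma^{-1/2}G$. Extend $G$ and $P$ by zeros to the coordinates in $S$.

Let $Z(s)$ be a Brownian motion with covariance $Y$, started at 0. Let $\tau_i$ be the first time that $|Z_i|=\frac14$. Let $\chi_s$ be the coordinate projection onto $\{i\notin S:\tau_i<s\}$. Define the martingales
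$$e(s)=\int_0^s\chi\,dZ,\qquad m(s)=Z(s)-e(s)+Pe(s),$$
and let $\tau$ be the first time that $\|m\|_\infty=\frac12$.

Set $p=\Lambda^{-3}$ and $t=1/(64\ln(2/p))$. As $Y_{ii}\le2$, we have $\Pr(\tau_i\le t)\le2e^{-1/(64t)}=p$. Outside $S$, the coordinates of $Z-e$ stay in $[-\frac14,\frac14]$. By (7), the event $\tau\le t$ therefore requires either $\tau_i\le t$ for some $i\in S$, or $\sup_{s\le t}|Ge(s)|\ge\frac14$. Since $\mathbb Ee_i(t)^2\le2tp$, Doob's inequality, (4) and Lemma 3 give
$$\Pr(\tau\le t)\le|S|p+32k_*tp\le129\Lambda p\le\tfrac12,$$
where we used $\Lambda\ge24$.

The instantaneous covariance $Y_s$ of $m(s)$ is the covariance, given $\chi_s$, of
$$\xi'=(I-\chi_s)\xi+P\chi_s\xi,$$
where $\xi\sim\mathcal N(0,Y)$ is independent of $Z$. Put $u_s=\mathbb E_\xi|G\chi_s\xi|^2$. Using $(J+D)\xi=0$, (5) and (7), we get
$$\mathbb E_\xi\,\xi'^\top(J+D)\xi'\le u_s,\qquad(1+D_i)\,\mathbb E_\xi\,\xi_i'^2\le4+4u_s,$$
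$$\mathbb E_\xi\,\xi'^\top D\xi'\ge\frac\sigma4-\langle D,\chi_s\rangle-2\sigma u_s.$$
The last bound uses $(a+b)^2\ge a^2/2-b^2$. Lemma 4 now gives $\langle\nabla^2\Psi(m(s)),Y_s\rangle\ge\sigma/8-\mathcal R_s$ for $s<\tau$, where
$$\mathcal R_s=\tfrac12\langle D,\chi_s\rangle+(\sigma+2)u_s+CW^3L(1+u_s)\ge0.$$
For $s\le t$ we have $\mathbb E\langle D,\chi_s\rangle\le2\sigma p$, and (4) gives $\mathbb Eu_s\le2pk_*\le8\Lambda^{-2}$. Hence $\mathbb E\mathcal R_s\le CW^3L$. By Itô's formula,
$$\Delta\ge\mathbb E\Psi(m(t\wedge\tau))-\Psi(0)\ge\frac t2\Big(\frac\sigma{16}-CW^3L\Big).$$
Since $1/t\le C\ln\Lambda$, the lemma follows. □

*Proof of Proposition 3.* Lemma 5 gives $\Lambda\le C_1(W^3L+\Delta\ln\Lambda)$ for a universal $C_1$. Using $\ln\Lambda\le\Lambda/a+\ln a$ with $a=2C_1(1+\Delta)$, we get $\Lambda\le C(W^3L+\Delta\ln(2+\Delta))$. By (5) and Lemma 3, $\hat\kappa\le17\Lambda$.

For the other inequality, note that $-D_{S^c}\preceq J_{S^c}\preceq A$. Conjugate by the square root of any matrix in $\mathcal E$. By monotonicity of eigenvalues, the negative eigenvalues contribute at most $\operatorname{tr}A$ to $\kappa_0(J_{S^c})$, and the positive ones at most $\operatorname{cap}(A)$. So $\kappa\le\hat\kappa$. □

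### 4.5. Negative and Complex Values

Cancellation can reduce tensor rank exponentially. For example, any function of $\sum_ix_i$ has complex rank at most $n+1$, by the discrete Fourier transform. Its effect on the sampling cost is much smaller.

**Theorem 2.** Let $L=1+\ln V_{\mathbb C}(J)$. Then
$$\ln V(J)\le CL\,(W^3+\ln L).$$
Conversely, for infinitely many $N$ there is a $J$ with $\|J\|\le1$ such that
$$\ln V_{\mathbb C}(J)\le4N\qquad\text{and}\qquad\ln V(J)\ge cN\ln N.$$

*Proof.* If $\psi$ is a complex belief of cost at most $e^L$, then $|\psi|$ is an $(L,L)$-sampler. The first claim follows from Proposition 3 and $\ln V\le3\kappa$.

For the converse, let $k$ be large and $N=25^k$. Take a $\frac12$-net $u_1,\dots,u_m$ of the unit sphere in $\mathbb R^k$ with $m\le5^k=\sqrt N$, and let $U$ have these vectors as rows. Then $|z|\le2\|Uz\|_\infty$ for all $z$. Let $U^+$ be the pseudoinverse, so that $\|U^+\|\le2$, and let $\Pi=I-UU^+$. Define
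$$Q(w)=\frac N4\Big(|\Pi w|^2-\frac18|U^+w|^2\Big),\qquad w\in\mathbb R^m.$$
Since $|U^+w|\le2\|UU^+w\|_\infty\le2\|w\|_\infty+2|\Pi w|$, we have
$$Q(w)\ge-\frac N4\|w\|_\infty^2,\qquad|Q(w)|\le\frac N4|w|^2.\tag{8}$$

Take $m$ blocks of $N$ spins, and let $y=y(x)$ be the vector of block averages. Write $Q(y(x))=\frac12x^\top\hat Jx$, and let $J$ be the off-diagonal part of $\hat J$. By (8), $\|\hat J\|\le\frac12$ and $|\hat J_{ii}|\le1/(2N)$. So $\|J\|\le1$, and $\phi$ is a constant multiple of $e^{Q(y)}$.

*Complex values.* Draw $y_0$ uniformly from the $(N+1)^m$ possible values of $y$, and draw $\theta$ uniformly from $[0,2\pi]^m$. Put
$$\psi(x)=(N+1)^m\exp\big(Q(y)-Q(y-y_0)+\mathrm iN\theta\cdot(y-y_0)\big).$$
The exponent is affine in $x$, so $\psi$ has rank 1. Averaging over $\theta$ removes all terms with $y_0\ne y$, so $\mathbb E\psi=e^{Q(y)}$. By (8), $|\psi|e^{-Q(y)}\le(N+1)^me^N\le e^{2N}$. Hence $\ln V_{\mathbb C}\le4N$.

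*Non-negative values.* Let $|S|\le Nk/4$. Call a block bad if more than half of it lies in $S$. There are at most $k/2$ bad blocks. Let $z$ be a standard Gaussian on the subspace orthogonal to their vectors $u_a$, so that $\mathbb E|z|^2\ge k/2$.

If a good block $a$ has $N_a$ spins outside $S$, give each of them the value $\xi_i=\frac N{2N_a}\,u_a\cdot z$. Set all other $\xi_i$ to zero. Then $\mathbb E\xi_i^2\le1$ and $y(\xi)=Uz/2$. Raising the diagonal of $\mathbb E\xi\xi^\top$ to 1 on $S^c$ gives a matrix in $\mathcal E$, so
$$\kappa_0(J_{S^c})\ge-\mathbb E\,\xi^\top J\xi\ge-2\,\mathbb EQ(Uz/2)-\frac m2\ge\frac{Nk}{128}-\frac m2.$$
Larger sets $S$ cost at least $Nk/4$ by themselves. Thus $\kappa(J)\ge cNk$, and Theorem 1 completes the proof. □

Adding isolated spins until $n=\lceil e^N\rceil$ gives potentials with polynomial complex cost and non-negative cost $n^{\Omega(\ln\ln n)}$. By the first part of the theorem, this is the largest possible gap from polynomial cost when $W$ is bounded.

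### 4.6. The Max-Norm Ratio

Wrigley et al. (2017) note that $M/B$ can be refined to $\Gamma=\max_{k,x}\psi_k(x)/\phi(x)$, for a decomposition $\phi=\sum_kw_k\psi_k$ with weights summing to 1. The cost of that belief is at most $\Gamma$. There is no converse, even after optimising the decomposition.

**Theorem 3.** For $n$ a power of 2, $n\ge2$, there is a $J$ with $V(J)\le e^6$ such that every non-negative decomposition of $\phi$ has $1+\ln\Gamma\ge cn^{1/4}$.

*Proof.* Let $n=2k$, let $H$ be a $k\times k$ Hadamard matrix, and put $q(u,v)=k^{-3/2}u^\top Hv$. Then $|q|\le1$ on the cube and $\|J\|=1/k$. For $A=J+I/k$ we have $\operatorname{cap}(A)\le n\|A\|=4$. Proposition 2 gives $V\le e^6$.

Write a term drawn from a given decomposition as $\psi=a\prod_i(1+\theta_ix_i)$, with $a\ge0$ and $|\theta_i|\le1$. Maximising over $x$ gives $a\,2^{\|\theta\|_1}\le e\Gamma$. For uniform $X$ we have $\mathbb Ea=\mathbb E\phi(X)\in[1,e]$. So, after reweighting the terms by $a/\mathbb Ea$, the probability that $\|\theta\|_1>t$ is at most $e\Gamma2^{-t}$. It follows that $\mathbb E[a\|\theta\|_1^2]\le C(1+\ln\Gamma)^2$.

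On the other hand, $\mathbb Eq(X)=0$, and $t(e^t-1)\ge t^2/2$ on $[-1,1]$. Therefore
$$\frac1{2k}=\tfrac12\mathbb Eq(X)^2\le\mathbb E[q(X)\phi(X)]=\mathbb E[a\,q(\theta)]\le k^{-3/2}\,\mathbb E[a\|\theta\|_1^2].$$
Hence $(1+\ln\Gamma)^2\ge c\sqrt k$. □

## 5. Examples

### 5.1. Symmetric Ising Models

**Corollary 1.** Suppose that the permutations preserving $J$ act transitively on the spins. Let $\lambda_j$ be the eigenvalues of $J$ and $\lambda_-=-\min_j\lambda_j$. Up to factors depending only on $W$, $\ln V(J)$ equals
$$n\lambda_-+\max\Big\{\sum_{\lambda_j>0}\ln(1+y_j\lambda_j):\ y_j\ge0,\ \sum_jy_j=n\Big\}.$$

*Proof.* The projection onto the lowest eigenspace has constant diagonal, so a multiple of it shows that $D=\lambda_-I$ is balanced. By Theorem 1 and Proposition 2 it suffices to compute $\hat\kappa$.

If $\lambda_->1$, then $\hat\kappa=n$ and the displayed quantity lies in $[n,2Wn]$. Otherwise $S=\emptyset$ and $\operatorname{tr}A=n\lambda_-$. By concavity and averaging over the group, the constraint $Y_{ii}=1$ in $\operatorname{cap}(A)$ may be relaxed to $\operatorname{tr}Y=n$. Hadamard's inequality then gives $\operatorname{cap}(A)=\max_y\sum_j\ln(1+y_j(\lambda_j+\lambda_-))$. This exceeds the displayed maximum by between 0 and $n\lambda_-$. □

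For fixed $\beta>0$, the corollary gives the following orders.

| Couplings | $\ln V$ |
|---|---|
| $\beta/n$ on the complete graph | $\Theta(\ln n)$ |
| $-\beta/n$ on the complete graph | $\Theta(n)$ |
| $\beta/n$ on the balanced complete bipartite graph | $\Theta(n)$ |
| $\beta k/n$ on $k\le n/2$ equal disjoint cliques | $\Theta(k\ln(n/k))$ |
| Circulant with eigenvalue $\beta(1+\lvert j\rvert)^{-1/2}$ at frequency $\lvert j\rvert\le n/2$, diagonal deleted | $\Theta(n^{2/3})$ |

In the last row, deleting the diagonal shifts the spectrum by $O(n^{-1/2})$, so $n\lambda_-=O(\sqrt n)$. For the lower bound, spread $y$ evenly over the top $n^{2/3}$ modes. For the upper bound, use $\ln(1+y\lambda)\le y\theta+\max(\ln(\lambda/\theta),0)$ with $\theta=\beta n^{-1/3}$.

Each ingredient of $\kappa$ is needed. Negative modes dominate in the second row, and positive modes dominate in the last. The cutset is needed for a star with couplings $n^{-1/2}$: it has $\kappa_0=\Omega(\sqrt n)$, but conditioning on the centre gives $V\le2$.

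Some dependence on $W$ is also necessary. If all couplings equal 1, then $W=n-1$ and $\kappa\ge n-1$, while Proposition 2 with $A=\mathbf 1\mathbf 1^\top$ gives $\ln V=O(\ln n)$.

### 5.2. Random Pairwise MRFs

Wrigley et al. (2017) test TBP on random graphs of edge density $\frac12$, with couplings uniform on $[0,2]$ (attractive) or $[-2,2]$ (mixed). As $n$ grows, they find that the marginals stay accurate only in the attractive case.

**Corollary 2.** In both ensembles, $K_{1/2}(J)\ge e^{cn}$ with probability tending to 1.

*Proof.* Restrict to $x_{2i}=-x_{2i-1}$, fixing any unpaired spin. This preserves rank-1 tensors and condition (1). The restricted coupling matrix $J'$ has independent, identically distributed, bounded entries above the diagonal, with mean zero and positive variance. With probability tending to 1, $\|J'\|_F^2\ge cn^2$ and, by the standard norm bound for Wigner matrices, $\|J'\|\le C\sqrt n$. Apply Lemma 2 to the $(\ln9K,\ln3)$-sampler from the proof of Theorem 1. □

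So, for large $n$, good marginals on the attractive ensemble cannot be explained by a short mixture approximating the joint potential in every cell, whatever decomposition is used.

## 6. Conclusion and Future Work

For Ising potentials of bounded operator norm, we determined the sampling cost of the best tensor belief up to a fixed power, and showed how to construct such a belief. We also determined how much complex values can save.

Several questions remain. The factor $W^3$ in Theorem 1 cannot be improved below order $W/\ln W$, and we do not know its correct order. The tight example in Theorem 2 uses complex values, and we do not know whether real signs alone give the same saving. Finally, our lower bounds concern accuracy against every incoming message. Accuracy of the marginals in one fixed model is a weaker requirement, and its cost is not characterised here.
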